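\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm}
\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\newtheorem{cor}{\bf Corollary}
\newtheorem{rem}{\bf Remark}
\newtheorem{assmpt}{\bf Assumption}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\bE}{{\mathbb E}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cK}{{\mathcal K}}
\allowdisplaybreaks[3]

\title{Plug-and-Play Distributed Control without Dwell Time: A Sharp Moment Threshold for Linear Multi-Channel Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that identical randomized agents can stabilize a linear plant with finitely many input-output channels while they join and leave the loop arbitrarily fast. We assume that the active agents are jointly controllable, jointly observable, and strongly connected at each time, that idle agents keep running, and that the changes do not depend on the agents' private random numbers. Each agent is built from its own channel model and one sufficiently large preset integer. Any prescribed exponential rate is attained almost surely and in any prescribed moment of order $p<1$, and the moment bound is robust to bounded disturbances. The order one is sharp: every rate is attainable in the first moment by some centralized causal controller if and only if an explicit subspace condition holds. In particular, there is a second-order plant that the agents stabilize and that no deterministic controller stabilizes uniformly. The key tool is a random causal approximation of the derivatives of an impulse through a channel whose future availability is unknown. The resulting gains are finite but very large.
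\end{abstract}

\section{Introduction}

Plug-and-play control aims at keeping a plant stable while the agents that control it come and go. This paper takes up the problem posed by Kim, Lee, and Shim \cite{KLS}, for the multi-channel plant
\begin{equation}\label{eq:plant}
\begin{split}
\dot x&=Ax+\sum_{i=1}^N\alpha_i(t)B_iu_i+w,\\
y_i&=\alpha_i(t)(C_ix+v_i),\qquad i=1,\dots,N.
\end{split}
\end{equation}
Here $x\in\bR^n$, and $w$ and $v_i$ are deterministic measurable disturbances whose norms are bounded by $\bar d$. Agent $i$ is \emph{active} when $\alpha_i(t)=1$ and \emph{idle} when $\alpha_i(t)=0$. The set of active agents is $\cN(t)$. An active agent receives signals from a set $\cN_i(t)\subset\cN(t)\setminus\{i\}$, and $\cN_i(t)$ is empty for an idle agent. These sets form the \emph{configuration} at time $t$, and the configuration as a function of time is the \emph{schedule}.

\begin{assmpt}\label{ass:main}
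The schedule is measurable and does not depend on the random numbers drawn by the agents. For every $t\ge0$,
\begin{enumerate}
\item the directed graph on $\cN(t)$ is strongly connected, and
\item the plant is controllable and observable from the channels in $\cN(t)$ taken together.
\end{enumerate}
\end{assmpt}

The two conditions are those of \cite[Assumption 2]{KLS}, with directed graphs allowed. No dwell time or average dwell time is assumed. An agent knows whether it is active now, but has no notice of its departure. It is started from the zero state at any time up to its first activity, and its dynamics keep running while it is idle.

The proposed control has the following features.
\begin{enumerate}
\item[(F1)] (Distributed operation) Agents communicate by diffusive coupling. They use no leader, identifiers, or shared random numbers. Their clocks have the same rate but arbitrary offsets.
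\item[(F2)] (Decentralized design) Each agent computes its dynamics from $(A,B_i,C_i)$ and one preset integer $L$, which must be large enough for the plant.
\item[(F3)] (Plug-and-play without dwell time) One stability estimate holds for all schedules satisfying Assumption \ref{ass:main}.
\end{enumerate}

\subsection{Literature survey and the proposed contribution}

Communication removes the fixed modes that limit decentralized control \cite{Wang,Liu}. Subsequent work has reduced what the agents must know or disclose \cite{Duan,Zhao}. Persistent joining and leaving is treated in \cite[Theorem 5]{KLS}, under a sufficiently long dwell time that depends on the initial configuration. That theorem uses a permanent informer agent, bounds precomputed from all channels, and a rule by which a newcomer copies a neighbor's state. It leaves open whether the dwell time is a limitation of the design or of the problem.

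Related results for centralized control restrict the switching signal. Controllable modes can be stabilized when the switching frequency is bounded \cite{Cheng}, and almost surely when the switching follows a given Markov or semi-Markov law \cite{Fang,Colonius}. It is also known from \cite{Fang} that controllability of each mode does not imply the stronger forms of stochastic stabilizability. If a single channel is only persistently excited, a constant stabilizing gain need not exist \cite{Chitour}. For discrete-time switched systems, arbitrarily fast stabilization has a geometric characterization \cite{Picchiotti}. Closest in spirit is \cite{Cetinkaya}, where random transmission times remove the bound on the frequency of jamming in consensus. A transmission needs its channel at one instant only. Steering an underactuated plant needs the channel also in the future, and an interrupted maneuver can leave the state much larger than it was.

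Our main contribution, Theorem \ref{thm:main}, is that no dwell time is needed. Under Assumption \ref{ass:main}, randomized agents with (F1)--(F3) attain any rate in any moment of order $p<1$. Theorem \ref{thm:sharp} determines exactly when a centralized controller can do better. Together they show that the set of moments in which every rate is attainable under arbitrary switching is always $\emptyset$, $(0,1)$, or $(0,\infty)$. In the middle case randomization is necessary, and the distributed agents attain the whole range.

Several ingredients are borrowed: impulsive inputs \cite{Kailath}, randomized Kaczmarz projections \cite{Strohmer}, and consensus on information pairs \cite{Battistelli}. Choosing a time scale at random against an adversary appears in selective prediction \cite{Drucker}, and our basic estimate is a one-sided variant of the Marcinkiewicz integral \cite[Ch.~I]{Stein}.

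\subsection{Notation and preliminaries}

We write $|\cdot|$ and $\|\cdot\|$ for the Euclidean and induced norms, $M^\top$ for the transpose, and $M^+$ for the pseudoinverse. The smallest $A$-invariant subspace containing $\mathcal V$ is $\langle A|\mathcal V\rangle$. The inequality $(r+s)^p\le r^p+s^p$ for $r,s\ge0$ and $0<p<1$ is used freely. Let
\[
\cK_i:=[B_i,\,-AB_i,\,\dots,\,(-A)^{n-1}B_i],\qquad \Pi_i:=\cK_i\cK_i^+,
\]
so that $\Pi_i$ is the orthogonal projector onto the reachable subspace of channel $i$. Let $O_i$ be the orthogonal projector whose kernel is the unobservable subspace of $(A,C_i)$. Then $O_iA=O_iAO_i$. A set $\sigma$ of channels is \emph{admissible} if the plant is controllable and observable from it. There are finitely many such sets, so there is $c_0>0$ with
\begin{equation}\label{eq:c0}
\sum_{i\in\sigma}\Pi_i\succeq c_0I,\qquad \sum_{i\in\sigma}O_i\succeq c_0I
\end{equation}
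for every admissible $\sigma$. The next fact is standard; compare \cite[Lemma 2.5]{Chitour}.

\begin{lem}\label{lem:gram}
Let $O$ be the orthogonal projector whose kernel is the unobservable subspace of a pair $(A,C)$, and let $0<\mu\le s$. There is $b>0$ such that, for each measurable $\alpha:[0,s]\to[0,1]$ with $\int\alpha\ge\mu$, the matrix
\[
\Gamma=\int_0^s\alpha(r)e^{A^\top(r-s)}C^\top Ce^{A(r-s)}dr
\]
satisfies $\ker\Gamma=\ker O$ and $\Gamma\succeq bO$.
\end{lem}

\begin{proof}
Clearly $\Gamma$ annihilates $\ker O$. For a unit vector $z\in{\rm Im}\,O$, the analytic function $Ce^{A(r-s)}z$ is not identically zero, so $z^\top\Gamma z>0$. This quantity is continuous in $(\alpha,z)$, which ranges over a compact set when $\alpha$ has the weak-$*$ topology.
\end{proof}

\section{Synthesis of Control Agents}

We first describe the control under an idealization, whose two parts are then removed in turn.

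\begin{assmpt}[Tentative assumption]\leavevmode
\begin{enumerate}
\item[(T1)] An active agent $i$ can move the state instantaneously by any vector in ${\rm Im}\,\Pi_i$.
\item[(T2)] An active agent knows the state.
\end{enumerate}
\end{assmpt}

\subsection{Stabilization by Random Projections}

Let each agent have a private Poisson clock. If agent $i$ is active when its clock ticks, it replaces $x$ by $(I-\Pi_i)x$. By concavity of $s\mapsto s^{p/2}$,
\begin{equation}\label{eq:proj}
|(I-\Pi_i)z|^p\le|z|^p\Big(1-\frac p2\,\frac{|\Pi_iz|^2}{|z|^2}\Big),\qquad z\ne0.
\end{equation}
Such a step never increases the norm, and by \eqref{eq:c0} it decreases the norm on average, whichever admissible set is active. The agents therefore need not agree on a joint gain, and nothing has to be recomputed when the configuration changes.

\subsection{Removing (T1): Impulses through an Intermittent Channel}

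An instantaneous move requires the Dirac impulse and its first $n-1$ derivatives. We approximate them by bounded signals.

Fix $0<h\le1$, and let $\alpha:\bR\to\{0,1\}$ be measurable and zero outside $[0,h]$. A \emph{causal kernel} is a rule that produces a scalar signal $\kappa(t;\tau)$ from a starting time $\tau\in[0,h]$, finitely many random numbers, and the restriction of $\alpha$ to $[\tau,t]$. The signal must vanish for $t<\tau$ and be bounded by a constant independent of $\alpha$, $\tau$, and the random numbers. The error of a kernel $\kappa_m$ of order $m$ is
\[
e_m(\tau):=\sup_f\Big|\int\alpha(t)\kappa_m(t;\tau)f(t)\,dt-f^{(m)}(\tau)\Big|,
\]
where $f\in C^{m+1}[0,2]$ and $|f^{(j)}|\le1$ for $0\le j\le m+1$.

\begin{thm}\label{thm:kernel}
For every integer $m\ge0$, every $p\in(0,1)$, and every $\epsilon>0$, there is a causal kernel $\kappa_m$ such that
\begin{equation}\label{eq:kernel}
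\bE\int_0^h\alpha(\tau)e_m(\tau)^p\,d\tau\le\epsilon\qquad\text{for every }\alpha.
\end{equation}
\end{thm}

The kernels are constructed in Appendix \ref{app:kernel}. They are nested difference quotients whose steps are spread at random over many time scales.

Each agent divides its own time, from the moment it is started, into \emph{frames} of length $T$, and each frame into $L^2$ \emph{slots} of length $h$, where
\[
T:=L^{-3},\qquad h:=L^{-5}.
\]
It uses the kernels of Theorem \ref{thm:kernel} with exponent $1-1/L$ and $\epsilon=h/L^2$, translated to its current slot, with $\alpha$ equal to $\alpha_i$ on that slot. To \emph{fire} at time $\tau$ with an estimate $\hat x$ means to apply
\begin{equation}\label{eq:fire}
u_i(t)=\sum_{m=0}^{n-1}\kappa_m(t;\tau)q_m,\qquad {\rm col}(q_m)=-\cK_i^+\hat x,
\end{equation}
from $\tau$ to the end of the slot. The effect of the firing, referred back to time $\tau$, is
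\[
D:=\int\alpha_i(t)e^{-A(t-\tau)}B_iu_i(t)\,dt,
\]
where the integral is over the firing interval. Taking for $f$ the components of $e^{-A(t-\tau)}B_iq_m$, suitably scaled, we obtain
\begin{equation}\label{eq:D}
|D+\Pi_i\hat x|\le c\,|\hat x|\sum_{m=0}^{n-1}e_m(\tau),
\end{equation}
where $c$ depends only on $(A,B_i)$.

\subsection{Removing (T2): Distributed State Observer}

The measurements of an agent can be spoiled by the large inputs of another agent, with which it may never communicate. The observer therefore has a local stage that limits this effect, followed by a fusion stage.

A slot $[s-h,s)$ of agent $i$ is \emph{valid} if the agent is active in it for a total time of at least $h/L$. For such a slot the agent computes the least-squares estimate
\begin{align*}
z_s&:=\Gamma_s^+\int_{s-h}^se^{A^\top(r-s)}C_i^\top y_i(r)\,dr,\\
\Gamma_s&:=\int_{s-h}^s\alpha_i(r)e^{A^\top(r-s)}C_i^\top C_ie^{A(r-s)}dr.
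\end{align*}
At the end $t$ of each frame, it updates a flag $\chi_i$ and a vector $\zeta_i$ by the following rule.
\begin{enumerate}
\item[(R)] If the frame has at least $L$ valid slots, set $\chi_i=1$, and let $\zeta_i$ be the shortest of the corresponding vectors $O_ie^{A(t-s)}z_s$ (the earliest in case of a tie). Otherwise set $\chi_i=0$ and $\zeta_i=0$.
\end{enumerate}
Between updates, $\chi_i$ is constant and $\dot\zeta_i=O_iA\zeta_i$. The fusion stage is
\begin{equation}\label{eq:filter}
\begin{split}
T\dot W_i&=-W_i-T(A^\top W_i+W_iA)+\chi_iO_i\\
&\qquad+\sum_{j\in\cN_i(t)}(W_j-W_i),\\
T\dot\xi_i&=-\xi_i-TA^\top\xi_i+\zeta_i+\sum_{j\in\cN_i(t)}(\xi_j-\xi_i).
\end{split}
\end{equation}
Agent $i$ is \emph{ready} if it is active and $W_i\succeq I/L$. Readiness depends only on the schedule and the starting times, and not on the random numbers.

\subsection{The Proposed Control Agent}

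The complete agent is given in Algorithm \ref{algo}.

\begin{algorithm}
\caption{The agent of channel $i$}\label{algo}
\noindent\textbf{Preset:} an integer $L\ge2$.

\noindent\textbf{When started:} read $(A,B_i,C_i)$ and set $\chi_i,\zeta_i,W_i,\xi_i$ to zero.

\noindent\textbf{Dynamics:} rule (R), $\dot\zeta_i=O_iA\zeta_i$, the filter \eqref{eq:filter}, and a private Poisson clock of rate $L$.

\noindent\textbf{Communicate:} $W_i$ and $\xi_i$, while active.

\noindent\textbf{Output:} at a tick, if the agent is ready and has not yet fired in its current frame, fire by \eqref{eq:fire} with $\hat x=W_i^{-1}\xi_i$ and fresh random numbers. Outside firing intervals, $u_i=0$.
\end{algorithm}

\begin{thm}\label{thm:main}
Fix the plant matrices, $p\in(0,1)$, and $\lambda>0$. For every sufficiently large $L$ there is $K$ with the following property. For all schedules satisfying Assumption \ref{ass:main}, all starting times, all $x(0)$, all disturbances, and all $t\ge0$, the agents of Algorithm \ref{algo} yield
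\begin{multline}\label{eq:main}
\bE\sup_{0\le s\le t}\Big[e^{-\lambda(t-s)}\big(|x(s)|+|u(s)|\big)\Big]^p\\
\le K\big(e^{-p\lambda t}|x(0)|^p+\bar d^{\,p}\big).
\end{multline}
In particular, if $\bar d=0$, then $\sup_{t\ge0}e^{\lambda t}|x(t)|$ is finite almost surely, and for each $r>0$ it exceeds $r|x(0)|$ with probability at most $Kr^{-p}$.
\end{thm}

The proof is given in Section \ref{sec:proof}.

\begin{rem}
The kernel bounds obtained in Appendix \ref{app:kernel} are iterated exponentials whose height grows with $n$. Theorem \ref{thm:main} thus settles what is achievable and does not provide a practical tuning. Like the precomputed constants in \cite[Theorem 5]{KLS}, the required size of $L$ depends on all channels. No such preset is needed in \cite[Theorem 4]{KLS}, where the changes eventually stop.
\end{rem}

\section{An Illustrative Example}\label{sec:example}

Consider
\begin{equation}\label{eq:example}
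A=\begin{bmatrix}3&1\\1&3\end{bmatrix},\quad
B_1=\begin{bmatrix}1\\0\end{bmatrix},\quad
B_2=\begin{bmatrix}0\\1\end{bmatrix},\quad C_i=I,
\end{equation}
with exactly one agent active at each time. Either channel alone is admissible, so Theorem \ref{thm:main} gives almost sure convergence at any rate. In contrast, Theorem \ref{thm:sharp} below shows that, for any causal controller and any $x(0)\ne0$, the supremum of $\bE|x(t)|$ over times and schedules is infinite. For a deterministic controller this means that the state itself has no uniform bound. Hence no deterministic redesign can remove the dwell time from \cite[Theorem 5]{KLS}.

The role of $p=1$ can be seen informally. To remove the second coordinate $x^{(2)}$ in a short time $r$, agent 1 drives the first coordinate to about $-x^{(2)}/r$, waits, and drives it back. If switches occur at random with unit rate, the agent leaves during the wait with probability about $r$. The state is then left enlarged by a factor of about $1/r$. This event contributes about $r^{1-p}$ to the $p$th moment, which vanishes with $r$ exactly when $p<1$.

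\section{Stability Analysis}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Constants denoted by $c$ depend only on the plant matrices, $p$, and $\lambda$. Constants denoted by $K$ may also depend on $L$. Both may change from line to line. Let $\beta:=\|A\|+1$, let $M:=2^{N^2}$, which bounds the number of configurations, and let $R:=3M(N+1)$. We take $L\ge\max\{4M,n\}$ so large that $T\|A\|\le1/4$ and $1-1/L\ge p$. In particular $L>4N$.

Let $\Psi(t,s)$ be the transition matrix of $T\dot z_i=\sum_{j\in\cN_i(t)}(z_j-z_i)$. It is nonnegative with unit row sums. Nonnegative solutions obey $T\dot z_i\ge-Nz_i+\sum_{j\in\cN_i(t)}z_j$, so
\begin{equation}\label{eq:Psi}
\begin{split}
\Psi_{ii}(t,s)&\ge e^{-N(t-s)/T},\\
\Psi_{ij}(t,s)&\ge e^{-N(t-s)/T}\mu_{ij}/T,
\end{split}
\end{equation}
where $\mu_{ij}$ is the total time in $[s,t]$ during which $j\in\cN_i$. An agent that has not been started is regarded as having zero state, which is consistent with \eqref{eq:filter}.

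\smallskip\noindent{\bf Claim 1:} For large $L$, every interval of length $RT$ contains a set of measure at least $T/M$ on which all agents of one admissible set are ready.

\begin{proof}
Divide the interval into $M(N+1)$ blocks of length $3T$. For each block, select a configuration that holds for a time of at least $T/M$ in the first third of the block. Some configuration, with active set $\sigma$, is selected in $N+1$ blocks.

Consider the first of these blocks and an agent $j\in\sigma$. The first third of the block meets at most two frames of $j$, so $j$ is active for a time of at least $T/(2M)$ in one of them. Invalid slots account for at most $T/L$ of this time. That frame therefore has at least $L^2(1/(2M)-1/L)\ge L$ valid slots. Thus $\chi_j=1$ throughout the next frame, which lies inside the block.

Any $i\in\sigma$ is reached from $j$ by a path of at most $N-1$ links of the selected configuration. Use one of the next $N-1$ selected blocks for each link. By \eqref{eq:Psi} and the product rule for $\Psi$, we get $\Psi_{ij}(t,s)\ge e^{-NR}M^{-N}$ for $s$ in the first selected block and $t$ in the last one. The solution of \eqref{eq:filter} is
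\begin{multline*}
W_i(t)=\frac1T\int_0^te^{-(t-s)/T}\sum_j\Psi_{ij}(t,s)\chi_j(s)\\
\times e^{-A^\top(t-s)}O_je^{-A(t-s)}ds,
\end{multline*}
in which all terms are positive semidefinite. Hence, for $i\in\sigma$ and $t$ in the last selected block,
\[
W_i(t)\succeq e^{-(N+1)R}M^{-N}\Big(\sum_{j\in\sigma}O_j-cTI\Big).
\]
By \eqref{eq:c0}, this is at least $I/L$ for large $L$. The agents of $\sigma$ are simultaneously active for a time of at least $T/M$ in that block.
\end{proof}

Ticks of idle agents are ignored, so we may let all Poisson clocks run from time zero. Let $t_1<t_2<\cdots$ be their merged ticks, let $t_0:=0$, and let $\Delta_k:=t_{k+1}-t_k$. Attach fresh random numbers to every tick. Let $\cF_k$ be generated by the first $k$ ticks, their owners, and their random numbers. Given $\cF_k$, the gap $\Delta_k$ is exponential with rate $NL$, and the owner of the next tick is uniform and independent of it.

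Let $D_k$ be the effect $D$ of the firing at $t_k$, with $D_k=0$ if there is no firing. Define an impulsive trajectory by
\[
\dot{\tilde x}=A\tilde x+w,\qquad \tilde x(t_k)=\tilde x(t_k^-)+D_k,\qquad \tilde x(0)=x(0).
\]
By superposition, $x=\tilde x$ outside the firing intervals. Let
\[
X_k:=|\tilde x(t_k)|,\qquad G_k:=\sup_{0\le s\le t_k}e^{-(t_k-s)/(2T)}|\tilde x(s)|,
\]
so that $X_k\le G_k$. Although $D_k$ depends on the schedule after $t_k$, the schedule is fixed. Hence $\tilde x(t_k)$ and $G_k$ are $\cF_k$-measurable.

\smallskip\noindent{\bf Claim 2:} For every $i$, at time $t_{k+1}$,
\begin{equation}\label{eq:obs}
\big|\xi_i-W_ie^{A\Delta_k}\tilde x(t_k)\big|\le c\,e^{-\Delta_k/(2T)}G_k+Ke^{\beta\Delta_k}\bar d.
\end{equation}

\begin{proof}
Call a slot \emph{clean} if its interior meets no firing interval. By Lemma \ref{lem:gram}, a clean valid slot of agent $j$ gives
\begin{equation}\label{eq:clean}
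|z_s-O_j\tilde x(s^-)|\le K\bar d.
\end{equation}
A frame of $j$ meets at most two frames of any agent. Each of those contains at most one firing, and each firing meets at most two slots of $j$. Thus at most $4N<L$ slots of the frame fail to be clean. Whenever rule (R) sets $\chi_j=1$, one of its candidates therefore satisfies \eqref{eq:clean}. Since the shortest candidate is chosen and $e^{2T\|A\|}\le2$,
\begin{equation}\label{eq:zeta}
|\zeta_j(s)|\le2\sup_{r\in[s-2T,s],\,r\ge0}|\tilde x(r)|+K\bar d.
\end{equation}

Let $\bar x(s):=e^{A(s-t_k)}\tilde x(t_k)$ for all $s$, and let $\eta_j:=\zeta_j-\chi_jO_j\bar x$. We have $|\bar x(s)|\le e^{|s-t_k|/(4T)}X_k$, and $|\tilde x-\bar x|\le e^{\beta\Delta_k}\bar d$ on $[t_k,t_{k+1})$. Consider $0\le s<t_{k+1}$. If $s<t_k+3T$, then \eqref{eq:zeta} and the definition of $G_k$ give
\[
|\eta_j(s)|\le c\,e^{(t_k-s)/(2T)}G_k+Ke^{\beta\Delta_k}\bar d.
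\]
If $s\ge t_k+3T$ and $\chi_j(s)=1$, the frame that produced $\zeta_j(s)$ lies in $[t_k+T,t_{k+1})$. All its slots are clean, so \eqref{eq:clean} gives $|\eta_j(s)|\le Ke^{\beta\Delta_k}\bar d$. If $\chi_j(s)=0$, then $\eta_j(s)=0$.

By \eqref{eq:filter}, the error $\xi_i-W_i\bar x$ starts from zero and satisfies the equation of $\xi_i$ with $\eta_i$ in place of $\zeta_i$. Its norm at $t=t_{k+1}$ is therefore at most
\[
\frac1T\int_0^te^{-3(t-s)/(4T)}\max_j|\eta_j(s)|\,ds.
\]
The terms with $\bar d$ contribute at most $Ke^{\beta\Delta_k}\bar d$. The term with $G_k$ contributes at most
\[
c\,e^{-3\Delta_k/(4T)}G_k\,\frac1T\int_{-\infty}^{t_k+3T}e^{(s-t_k)/(4T)}ds,
\]
and \eqref{eq:obs} follows.
\end{proof}

\smallskip\noindent{\bf Claim 3:} Let $\gamma:=pc_0/(8MNR)$ and $V_k:=X_k^p+\gamma G_k^p$. For large $L$,
\begin{equation}\label{eq:drift}
\bE\big[e^{p\lambda\Delta_k}V_{k+1}\,\big|\,\cF_k\big]\le(1-\gamma/2)V_k+K\bar d^{\,p}.
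\end{equation}

\begin{proof}
All expectations in this proof are conditional on $\cF_k$. The symbol $o(1)$ denotes a deterministic quantity that tends to zero as $L\to\infty$, uniformly in $k$, the schedule, and the starting times. Write $z:=\tilde x(t_k)$ and $\Delta:=\Delta_k$, and let $i$ be the owner of $t_{k+1}$. Let $\theta=1$ if this agent fires, and $\theta=0$ otherwise. Let $Y$ be $\alpha_i(t_{k+1})$ times the sum of the errors $e_0,\dots,e_{n-1}$ of the kernels attached to this tick. The kernels are bounded, so $Y\le K$.

If $\theta=1$, then $\|W_i^{-1}\|\le L$, and $|\hat x-e^{A\Delta}z|$ is at most $L$ times the right-hand side of \eqref{eq:obs}. Combining this with \eqref{eq:D} yields, for either value of $\theta$,
\begin{equation}\label{eq:X}
X_{k+1}\le|(I-\theta\Pi_i)z|+cZG_k+Ke^{\beta\Delta}\bar d,
\end{equation}
where
\[
Z:=(e^{\beta\Delta}-1)+Le^{-\Delta/(2T)}+LYe^{\beta\Delta}.
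\]
Moreover, $G_{k+1}$ is at most the largest of $e^{-\Delta/(2T)}G_k$, $e^{\beta\Delta}(X_k+\bar d)$, and $X_{k+1}$. Thus
\begin{equation}\label{eq:G}
G_{k+1}\le X_k+cZG_k+Ke^{\beta\Delta}\bar d.
\end{equation}

We first show that
\begin{equation}\label{eq:Z}
\bE\big[e^{p\lambda\Delta}Z^p\big]=o(1).
\end{equation}
The first term of $Z$ contributes $o(1)$ by dominated convergence, because $NL\Delta$ is a standard exponential variable. The second contributes at most $NL^2/(pL^3/2-p\lambda)=o(1)$. For the third, regard $Y$ as a function of the tick time. By \eqref{eq:kernel}, the average of $\bE(LY)^{1-1/L}$ over any slot of the owner is at most $n/L$. By Jensen's inequality, the average of $\bE(LY)^p$ is then at most $(n/L)^p$. The joint density of $\Delta=r$ and any one owner is $Le^{-NLr}$. Put $b:=NL-p(\lambda+\beta)$, which is at least $NL/2$ for large $L$. Summing over the owners and their slots bounds the third contribution by
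\[
NL\Big(\frac nL\Big)^ph\Big(1+\sum_{l\ge0}e^{-blh}\Big)\le NL\Big(\frac nL\Big)^p\Big(2h+\frac1b\Big),
\]
which is $o(1)$. This proves \eqref{eq:Z}.

Next, if $\Delta>T$, no agent has fired in its current frame, so a ready owner fires. Tile $(t_k+T,\infty)$ by intervals of length $RT$ and apply Claim 1 and \eqref{eq:c0} to each. This gives
\begin{align*}
\bE\big[\theta|\Pi_iz|^2\big]&\ge c_0|z|^2\frac{LT}M\sum_{l\ge1}e^{-NL(1+lR)T}\\
&=\Big(\frac{c_0}{MNR}+o(1)\Big)|z|^2,
\end{align*}
since $LT\to0$. By \eqref{eq:proj} and $\bE e^{p\lambda\Delta}=1+o(1)$,
\[
\bE\big[e^{p\lambda\Delta}|(I-\theta\Pi_i)z|^p\big]\le(1-4\gamma+o(1))X_k^p.
\]
Together with \eqref{eq:X}--\eqref{eq:Z}, this bounds the left-hand side of \eqref{eq:drift} by $(1-3\gamma+o(1))X_k^p+o(1)G_k^p+K\bar d^{\,p}$. The claim follows because $\gamma$ does not depend on $L$.
\end{proof}

It remains to return to continuous time. Fix $t$, and let $U_k:=\bE[e^{p\lambda t_k}V_k1_{t_k\le t}]$ and $S_k:=\bE[e^{p\lambda t_k}1_{t_k\le t}]$. Since $1_{t_{k+1}\le t}\le1_{t_k\le t}$, Claim 3 gives $U_{k+1}\le(1-\gamma/2)U_k+K\bar d^{\,p}S_k$. Also
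\[
\sum_{k\ge0}S_k=1+NL\int_0^te^{p\lambda s}ds\le Ke^{p\lambda t}.
\]
Since $V_0=(1+\gamma)|x(0)|^p$, we obtain
\begin{equation}\label{eq:sum}
\sum_{k\ge0}\big(U_k+\bar d^{\,p}S_k\big)\le K\big(|x(0)|^p+e^{p\lambda t}\bar d^{\,p}\big).
\end{equation}

At any time $s$, the quantity $|x(s)|+|u(s)|$ is at most $|\tilde x(s)|$ plus $K$ times the sum of $|\hat x|$ over the firings in progress. Both $|\tilde x(s)|$ for $s\in[t_k,t_{k+1})$ and $|\hat x|$ for a firing at $t_{k+1}$ are at most $Ke^{\beta\Delta_k}(G_k+\bar d)$. Either term is present only when $t_k\le s\le t_k+\Delta_k+h$. Consequently,
\begin{multline*}
\sup_{s\le t}e^{p\lambda s}\big(|x(s)|+|u(s)|\big)^p\\
\le K\sum_{k\ge0}1_{t_k\le t}\,e^{p\lambda t_k}e^{p(\lambda+\beta)\Delta_k}\big(V_k+\bar d^{\,p}\big).
\end{multline*}
The gap $\Delta_k$ is independent of $\cF_k$, so taking expectations and using \eqref{eq:sum} proves \eqref{eq:main}. The last assertion of the theorem follows by letting $t\to\infty$ and applying Markov's inequality. \hfill$\square$

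\subsection{Sharpness of the Moment Threshold}

Let $\Sigma$ be a nonempty family of active sets. A \emph{$\Sigma$-schedule} is a right-continuous, piecewise constant signal $\cN(t)\in\Sigma$ with finitely many switches in bounded time. We now allow any centralized \emph{causal controller}. This is a measurable rule that produces a locally integrable input from the past and present of the measurements and the schedule, and from random numbers independent of the schedule. Let $\cB_\sigma:=\sum_{i\in\sigma}{\rm Im}\,B_i$, and define
\[
\cR_0:=\{0\},\qquad \cR_{k+1}:=\Big\langle A\,\Big|\bigcap_{\sigma\in\Sigma}(\cR_k+\cB_\sigma)\Big\rangle.
\]
This sequence increases to the $A$-invariant subspace $\cR_*:=\cR_n$. Let $P_\sigma$ be the orthogonal projector with kernel $\cR_*+\cB_\sigma$. The intersection of these kernels is $\cR_*$. Hence, for every $a\in\bR$, there is $\rho>0$ such that
\begin{equation}\label{eq:rho}
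|P_\sigma(A-aI)x|\le\rho\sum_{\sigma'\in\Sigma}|P_{\sigma'}x|,\qquad\forall\sigma\in\Sigma,\ \forall x.
\end{equation}

\begin{thm}\label{thm:sharp}
Suppose that every set in $\Sigma$ is admissible.

(i) Let $\cR_*\ne\bR^n$, $x(0)\notin\cR_*$, and $\bar d=0$, and let $(a,\rho)$ satisfy \eqref{eq:rho}. Consider any causal controller, even one that knows the state. Either $\bE|x(t)|$ is unbounded over the $\Sigma$-schedules on some bounded time interval, or there are $b>0$ and a $\Sigma$-schedule such that
\[
\bE|x(k)|\ge b\,e^{(a-|\Sigma|\rho)k},\qquad k=0,1,2,\dots
\]

(ii) If $\cR_*=\bR^n$, then for every $\lambda>0$ there are a deterministic causal controller and a constant $K$ such that $|x(t)|\le K(e^{-\lambda t}|x(0)|+\bar d)$ for all $\Sigma$-schedules.
\end{thm}

The proof is in Appendix \ref{app:sharp}. Case (i) occurs, for instance, whenever the admissible sets share no input direction. For \eqref{eq:example} we have $\cR_*=\{0\}$, and \eqref{eq:rho} holds with $a=3$ and $\rho=1$. The lower bound is then $be^k$, which proves the assertion in Section \ref{sec:example}. The load transportation problem of \cite[Section III]{KLS} belongs to case (ii), because every admissible team can exert any planar force.

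\begin{cor}
Let $\mathcal P$ be the set of $p>0$ such that, for every $\lambda>0$, some causal controller and some $K$ give $\bE|x(t)|^p\le Ke^{-p\lambda t}|x(0)|^p$ for all $x(0)$ and all $\Sigma$-schedules, with $\bar d=0$. If some set in $\Sigma$ is not admissible, then $\mathcal P=\emptyset$. Otherwise,
\[
\mathcal P=\begin{cases}(0,1)&\text{if }\cR_*\ne\bR^n,\\(0,\infty)&\text{if }\cR_*=\bR^n.\end{cases}
\]
\end{cor}

\begin{proof}
Under a constant inadmissible schedule, either an uncontrollable component of the state or the difference of two indistinguishable trajectories evolves freely. This excludes $\lambda>\|A\|$. The other cases follow from Theorem \ref{thm:main}, whose agents a centralized controller can simulate on complete graphs, from Theorem \ref{thm:sharp}, and from $\bE|x|^p\ge(\bE|x|)^p$ for $p\ge1$.
\end{proof}

\section{Conclusion}

For schedules that do not react to the agents' random numbers, controllability, observability, and connectivity at each time suffice for plug-and-play stabilization at any rate, however often the agents join and leave. Identical agents with a large enough preset achieve this almost surely and in any moment below the first. Unless $\cR_*=\bR^n$, no centralized controller can attain every rate in a higher moment or without randomization. It remains to find the smallest gains with which these guarantees can be met, and to let the agents tune $L$ by themselves.

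\appendix

\subsection{Proof of Theorem \ref{thm:kernel}}\label{app:kernel}

For $\delta>0$, define the truncated waiting time
\[
\omega(s):=\min\Big\{1,\ \inf\Big\{r\ge0:\int_s^{s+r}\alpha\ge\delta\Big\}\Big\},
\]
with $\inf\emptyset=\infty$. We use induction on $m$, with a new value of $\delta$ at each level.

\emph{Order zero.} Let $\kappa_0(t;\tau)=1/\delta$ when $t\ge\tau$ and $\int_\tau^t\alpha<\delta$, and let it be zero otherwise. If $\omega(\tau)<1$, then $\alpha\kappa_0\,dt$ is a probability measure on $[\tau,\tau+\omega(\tau)]$, so $e_0(\tau)\le\omega(\tau)$. In all cases $e_0\le2$, and hence $e_0\le2\omega$. For fixed $t$, every $\tau$ with $\tau<t<\tau+\omega(\tau)$ satisfies $\int_\tau^t\alpha<\delta$, so the integral of $\alpha$ over such $\tau$ is at most $\delta$. Integrating over $t\in[0,2]$ gives $\int\alpha\omega\le2\delta$. By Jensen's inequality on $[0,1]$, $\int\alpha e_0^p\le(4\delta)^p$, which is at most $\epsilon$ for small $\delta$.

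\emph{Inductive step.} Take an integer $Q\ge2$, and put $r_0:=1/Q$ and $\delta:=r_0^2$. Draw $r$ with density $1/(r\ln Q)$ on $[r_0,1]$, and independently draw $U$ uniformly from $(0,1)$. Let
\[
\tau':=\inf\Big\{t\ge\tau+r:\int_{\tau+r}^t\alpha\ge\delta U\Big\}.
\]
Either $\tau'\le h$ or $\tau'=\infty$. Given $\tau$ and $r$, the law of $\tau'$ on $[0,h]$ has density at most $\alpha/\delta$. Let $\kappa_{m-1}$ satisfy \eqref{eq:kernel} with a bound $\epsilon'$ to be chosen, and define
\[
\kappa_m(t;\tau):=\frac{\kappa_{m-1}(t;\tau')-\kappa_{m-1}(t;\tau)}r.
\]
The two copies of $\kappa_{m-1}$ use fresh random numbers, and $\kappa_{m-1}(\cdot;\infty):=0$. This is a causal kernel, since the occurrence of $\tau'$ is detected causally and $r\ge r_0$.

For a test function $f$, let $\varphi:=f^{(m-1)}$, with the conventions $\varphi(\infty)=0$ and $e_{m-1}(\infty)=0$. The quotient $(\varphi(\tau+r)-\varphi(\tau))/r$ differs from $f^{(m)}(\tau)$ by at most $r$. Also $|\varphi(\tau')-\varphi(\tau+r)|\le2\omega(\tau+r)$. Indeed, if $\omega(\tau+r)<1$, then $0\le\tau'-\tau-r\le\omega(\tau+r)$, and otherwise we use $|\varphi|\le1$. Thus
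\[
e_m(\tau)\le r+\frac{2\omega(\tau+r)}r+\frac{e_{m-1}(\tau)+e_{m-1}(\tau')}r.
\]
Raising this to the power $p$, integrating, and using the density bound for $\tau'$, we obtain
\begin{equation}\label{eq:rec}
\bE\int\alpha e_m^p\le\frac{1/p+2J}{\ln Q}+\frac{1+1/\delta}{r_0}\,\epsilon',
\end{equation}
where
\[
J:=\int\alpha(\tau)\int_{r_0}^1\frac{\omega(\tau+r)^p}{r^{1+p}}\,dr\,d\tau.
\]

We show that $J\le19/(p(1-p))$ for all $\alpha$ and $Q$. Divide $[0,1]$ into $Q$ closed cells of length $r_0$, and let $\Omega$ be the union of those on which $\int\alpha\ge\delta$. The integral of $\alpha$ outside $\Omega$ is at most $Q\delta=r_0$. Since $\omega\le1$, the points $\tau\notin\Omega$ contribute at most $r_0^{1-p}/p\le1/p$ to $J$.

For $s\le3$, let $\psi(s)$ be the distance from $s$ to the first point of $\Omega\cup\{4\}$ at or after $s$. Then
\[
\omega(s)\le2r_0+\psi(s+r_0),\qquad0\le s\le2.
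\]
To see this, consider the first such point at or after $s+r_0$. If it is $4$, then $\psi(s+r_0)\ge1$. Otherwise it belongs to a cell of $\Omega$ contained in $[s,s+2r_0+\psi(s+r_0)]$.

The term $2r_0$ contributes at most $2/p$ to $J$. In the other term, substitute $s=\tau+r+r_0$, so that $r\ge(s-\tau)/2$. Its contribution is at most
\[
4\int_\Omega\int_\tau^3\frac{\psi(s)^p}{(s-\tau)^{1+p}}\,ds\,d\tau.
\]
The integrand vanishes unless $s$ lies in a bounded component $(b,b')$ of the complement of $\Omega\cup\{4\}$. In that case $\tau\le b$ and $\psi(s)=b'-s$. Integrating first in $\tau$ gives the bound
\[
\frac4p\sum_{(b,b')}\int_b^{b'}\Big(\frac{b'-s}{s-b}\Big)^pds\le\frac4p\sum_{(b,b')}\frac{b'-b}{1-p}\le\frac{16}{p(1-p)}.
\]
This is the step that fails at $p=1$. Adding the three contributions proves the bound on $J$. Finally, choose $Q$ so that the first term in \eqref{eq:rec} is at most $\epsilon/2$, and then $\epsilon'$ so that the second is at most $\epsilon/2$. \hfill$\square$

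\subsection{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

(i) Suppose that $\bE|x(t)|$ is bounded over the $\Sigma$-schedules on every bounded interval. Let
\[
V_\sigma(t):=e^{-(a-|\Sigma|\rho)t}|P_\sigma x(t)|,\qquad V(t):=V_{\cN(t)}(t).
\]
While $\cN(t)=\sigma$, the input does not enter $P_\sigma\dot x$. By \eqref{eq:rho}, almost everywhere on such an interval,
\begin{equation}\label{eq:flow}
\dot V\ge-\rho\sum_{\sigma'\in\Sigma}(V_{\sigma'}-V).
\end{equation}
Choose $\cN(0)$ with $V(0)>0$, which is possible because $x(0)\notin\cR_*$. Suppose that the schedule has been fixed on $[0,k]$. Continue it on $(k,k+1]$ by switching to $\sigma'$ at each point of a Poisson process $\mathsf N_{\sigma'}$ of rate $\rho$. These processes are independent of each other and of the controller's random numbers. Adding the jumps of $V$ to the integral of \eqref{eq:flow} gives
\begin{multline*}
V(k+1)-V(k)\\
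\ge\sum_{\sigma'\in\Sigma}\int_{(k,k+1]}\big(V_{\sigma'}(t)-V(t^-)\big)\big(d\mathsf N_{\sigma'}-\rho\,dt\big).
\end{multline*}
The integrands are left-continuous and, by causality, adapted. They are integrable by the assumed bound on $\bE|x(t)|$. The right-hand side therefore has mean zero. By Fubini's theorem, some realization of the continuation, with finitely many switches, satisfies $\bE V(k+1)\ge\bE V(k)$, where the expectation is over the controller's random numbers only. Fix this realization and repeat. The resulting $\Sigma$-schedule satisfies $\bE V(k)\ge V(0)$ for all $k$, which proves (i) with $b=V(0)$.

(ii) Decompose $\bR^n$ into the nonzero subspaces among $\mathcal X_k:=\cR_k\cap\cR_{k-1}^\perp$, and let $x^{[k]}$ be the corresponding components of $x$. In this decomposition, $A$ is block upper triangular, with diagonal blocks $A_k$. Let the columns of $H_k$ span $\mathcal X_k\cap\bigcap_\sigma(\cR_{k-1}+\cB_\sigma)$. By the definition of $\cR_k$, the pair $(A_k,H_k)$ is controllable on $\mathcal X_k$. Choose $F_k$ so that all eigenvalues of $A_k+H_kF_k$ have real part less than $-\lambda$.

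Let $B_\sigma$ be the row of the matrices $B_i$, $i\in\sigma$. There are matrices $U_{\sigma k}$ such that the columns of $B_\sigma U_{\sigma k}-H_k$ lie in $\cR_{k-1}$. Under the feedback $u=\sum_kU_{\cN(t)k}F_kx^{[k]}$, the closed-loop matrix is block upper triangular. Its diagonal blocks $A_k+H_kF_k$ do not depend on the schedule, and its other blocks are bounded. By back substitution, its transition matrix is bounded by $Ke^{-\lambda(t-s)}$ for all $\Sigma$-schedules.

To obtain output feedback, let $u=0$ for $t<1$. For $t\ge1$, some set in $\Sigma$ is active for a time of at least $1/|\Sigma|$ in $[t-1,t]$. By Lemma \ref{lem:gram}, the observability Gramian of this window is uniformly positive definite. After the known response to the input is subtracted, least squares on the window gives an estimate with $|\hat x(t)-x(t)|\le K\bar d$. Using $\hat x$ in the feedback adds a disturbance bounded by $K\bar d$, and (ii) follows. \hfill$\square$

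\end{document}
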